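# The Price of Time-Varying Spectrum in Learning Sniffer Channel Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—A passive monitoring system for a small cell cognitive radio network must learn how the packet capture probability depends on a sniffer's signal quality, while the available channels keep changing. In this paper, we determine how fast this can be done when the capture curves are fixed, nondecreasing and Hölder continuous, and regret is measured against the optimal assignment. Bandit problems with a monotone curve typically have regret of order $T^{2/3}$ over $T$ slots. For every Hölder exponent $\alpha\le 1/2$, we construct instances with one sniffer and one curve that force regret $\Omega(T^{3/4})$. They use $O(T^{1/4})$ channels of unequal importance per slot and $O(T^{1/4})$ changes in the distribution of the available channels. More generally, we find the minimax regret up to logarithmic factors, jointly in the horizon, the smoothness, and the numbers of sniffers, base stations, channels and changes. The matching policy needs to know neither the number nor the times of the changes. We do not claim that it is computationally efficient.**

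## I. Introduction

Small cell cognitive radio networks reallocate spectrum frequently and open it to unlicensed users. To detect misuse, an operator deploys sniffers, each of which listens to one channel at a time. Choosing these channels is the *sniffer channel assignment* (SCA) problem. Chen, Lu, Zhou and Xu [1] formulated it as a learning problem. The chance that a sniffer captures a packet is an unknown function of its signal-to-interference-plus-noise ratio (SINR), and each channel has a known importance weight. With $S$ sniffers, $N$ small cell base stations (SBSs) and $\alpha$-Hölder capture curves, their algorithm OSA has regret $O(NS^2T^{\frac{2\alpha+1}{3\alpha+1}}\log T)$ against half of the optimal utility.

Their model has more structure than this analysis uses. A packet is captured when the sniffer's SINR is at least the user's, so it is natural for the capture curve to be nondecreasing. A single sniffer then maximizes a known weight times an unknown monotone function, as a seller does in posted pricing. The regret of posted pricing is of order $T^{2/3}$, however rough the function is and however many prices there are [7]. One might expect the same rate for SCA, since reallocating the spectrum does not alter the curves.

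We show that this expectation fails, and we determine by how much. Our contributions, all for nondecreasing Hölder curves and regret against the optimal assignment, are the following.

1) We prove a lower bound when each sniffer can access at most $K\ge2$ channels per slot and the horizon has at most $J$ stationary periods. For Hölder constant $L\geq1$ and $T\ge N$, every policy has worst-case regret at least a constant times

$$S\cdot\min\Big\{(NK)^{\frac13}T^{\frac23},\ (NJ)^{\frac13}T^{\frac23},\ N^{\frac12}T^{\frac34},\ (LN^{\alpha}T^{\alpha+1})^{\frac1{2\alpha+1}},\ T\Big\}.$$

2) We design one policy that attains this bound up to logarithmic factors, without knowing $J$. Its running time is not restricted.

3) We obtain a separation and a phase transition. With $S,N,L,\alpha$ fixed, the optimal exponent of $T$ is $2/3$ for stationary spectrum. When $K,J\ge T^{1/4}$, it is $\min\{\frac{\alpha+1}{2\alpha+1},\frac34\}$. In that regime monotonicity improves the Hölder exponent exactly when $\alpha<1/2$. Both statements take $K$ at most polynomial in $T$.

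The lower bound concerns the regret defined in [1, Eq. (6)]. It also holds against the greedy Oracle used in the simulations of [1]. It makes no claim about the weaker benchmark of half the optimum.

Section II discusses earlier work and Section III states the model. Section IV proves the lower bound, Section V gives the matching policy, and Section VI concludes.

## II. Related Work

Bandit learning for SCA was studied for unknown user activity in [2] and for imperfect monitoring in [3]. OSA [1] handles changing channel sets through the framework of [4]. Under smoothness alone, the exponent $\frac{\alpha+1}{2\alpha+1}$ is known from bandits with covariates [5], and [6] obtains the corresponding improvement for combinatorial bandits with volatile arms. We do not claim that exponent as new.

Monotone rewards lead to $T^{2/3}$ in posted pricing [7] and in two-armed isotonic bandits with uniform contexts [8]. The $T^{3/4}$ lower bounds of [9] and [10] have other sources, namely a constraint on the order of the actions and a two-dimensional action. General reductions to online regression [11], [12] allow arbitrary contexts. Combined with online isotonic regression [13], they give $\tilde O(K^{1/2}T^{2/3})$ for one sniffer and one curve. We show that the worst-case factor is $K^{1/3}$ and that it stops growing at $K=T^{1/4}$. To our knowledge, neither this law nor the $T^{3/4}$ lower bound for a fixed monotone curve was known.

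Our proofs borrow several ideas. The lower bound uses equal-revenue weights [7], the information argument of [15], and the device of removing the best arm after each period, which comes from adversarial sleeping bandits [14]. There the rewards are chosen anew in every period. Here all periods must be encoded in one fixed monotone curve. The upper bound uses shape-constrained confidence bands [16], weighted entropy regularization from decremental matching [17], and defensive forecasting [18]. It also uses the minimax exchange of [19] and a harmonic sum familiar from one-sided feedback [20].

## III. System Model

### A. Network and Monitoring System

We follow [1], with weights scaled to $[0,1]$. There are $S$ sniffers, $N$ SBSs and $T\ge\max\{N,2\}$ slots. At the start of slot $t$, the controller sees a *configuration* $M^t$. A configuration specifies:

- a set of channels, each with an operating SBS $n(k)$ and a weight $w_k\in[0,1]$;
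- for each sniffer $s$, a set $\mathcal C_s$ of at most $K$ accessible channels, where $K\ge2$;
- a context (normalized SINR) $\phi_{s,k}\in[0,1]$ for each $k\in\mathcal C_s$.

Each sniffer–SBS pair has an unknown *capture curve* $\mu_{s,n}:[0,1]\to[0,1]$, and we write $p_{s,k}=\mu_{s,n(k)}(\phi_{s,k})$. The controller chooses $a_s\in\mathcal C_s\cup\{null\}$ for each $s$ and earns

$$u(\boldsymbol a;\boldsymbol p)=\sum_k w_k\Big(1-\prod_{s:a_s=k}(1-p_{s,k})\Big)\in[0,S].$$

Each assigned sniffer then reports a non-outage fraction $y_s\in[0,1]$. Its conditional mean, given the past, the configuration and the assignment, is $p_{s,a_s}$.

Every partial derivative of $u$ in $\boldsymbol p$ lies in $[0,1]$. Hence

$$u(\boldsymbol a;\boldsymbol p)-u(\boldsymbol a;\boldsymbol p')\le\sum_{s:a_s\ne null}(p_{s,a_s}-p'_{s,a_s})_+ .\tag{1}$$

### B. Capture Curves and Spectrum Variation

**Assumption 1** (Monotone Hölder Condition)**.** *For known $L\ge1$ and $\alpha\in(0,1]$, every curve satisfies $0\le\mu_{s,n}(\phi)-\mu_{s,n}(\phi')\le L(\phi-\phi')^\alpha$ whenever $\phi\ge\phi'$.*

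Monotonicity is our addition to the assumption of [1]. It holds, for example, when the sniffer's SINR stays at its measured value during the slot and is independent of the user's SINR. The curve is then the distribution function of the user's normalized SINR. Our lower bound remains valid if monotonicity is dropped, whereas our upper bound needs it.

**Assumption 2** (Stationary Periods)**.** *The horizon consists of at most $J$ intervals, called periods. Each $M^t$ is drawn independently of the past from a distribution that is constant within each period. The periods and distributions are fixed in advance and unknown to the controller.*

Thus $J=1$ describes stationary spectrum, and $J=T$ allows any fixed sequence of configurations.

### C. Regret and Problem Formulation

Let $\mathrm{OPT}(M)=\max_{\boldsymbol a}u(\boldsymbol a;\boldsymbol p)$. The regret of a possibly randomized policy is

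$$R(T)=\mathbb E\sum_{t=1}^T\big[\mathrm{OPT}(M^t)-u(\boldsymbol a^t;\boldsymbol p^t)\big].$$

The minimax regret $R^*(T)$ is the infimum over policies of the supremum over instances satisfying Assumptions 1 and 2. Define

$$\mathcal R(x)=S(Nx)^{1/3}T^{2/3},\qquad \Gamma_H=\big(L^3(T/N)^{1-\alpha}\big)^{\frac1{2\alpha+1}},$$

$$\Gamma=\min\{K,\ J,\ N^{1/2}T^{1/4},\ \Gamma_H,\ T/N\}\ge1.\tag{2}$$

Then $\mathcal R(\Gamma)$ is the expression displayed in Section I.

## IV. Regret Lower Bound under Time-Varying Spectrum

**Theorem 1** (Regret Lower Bound)**.** *For all parameters in Section III, $R^*(T)\ge\mathcal R(\Gamma)/120$. This holds even with binary feedback, weights in $[3/4,1]$, and no channel accessible to two sniffers.*

The idea is easiest to see for $S=N=1$. A monotone curve has room for about $1/\Delta$ steps of height $\Delta$. We offer one channel just below each step and choose weights that make these channels equally valuable. In each period all SINRs move up slightly, and exactly one of them crosses its step. Finding it takes about $\Delta^{-3}$ slots, after which that channel is withdrawn. The other steps are still unused, so the search can be repeated about $1/\Delta$ times. The policy therefore loses order $\Delta$ per slot for $\Delta^{-4}$ slots.

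### A. Construction of the Hard Instances

Set

$$\varepsilon=(N\Gamma/T)^{1/3}\le1,\qquad \Delta=\varepsilon/20,\qquad m=\lceil2/\varepsilon\rceil,$$

and let $g$ be the largest even integer not exceeding $\max\{\Gamma,2\}$. Then $2/\varepsilon\le m\le3/\varepsilon$ and $\Gamma/2\le g\le2\Gamma$. We will use

$$g\le\min\{K,2J,Nm\},\quad m\Delta\le0.15,\quad 2\Delta(mg)^\alpha\le L,\quad 400\Delta^2T\le Nmg.\tag{3}$$

The bounds $g\le K$, $g\le 2J$ and $m\Delta\le0.15$ are immediate. The inequality $\Gamma\le N^{1/2}T^{1/4}$ is equivalent to $\Gamma\le N/\varepsilon$, which gives $g\le Nm$. The inequality $\Gamma\le\Gamma_H$ is equivalent to $\varepsilon^{1-\alpha}\Gamma^\alpha\le L$, which gives $2\Delta(mg)^\alpha\le\frac{\varepsilon}{10}(6\Gamma/\varepsilon)^\alpha\le L$. Finally, $400\Delta^2T=N\Gamma/\varepsilon\le Nmg$.

Each sniffer receives an independent copy of the following construction, with its own channels.

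*1) Hidden positions:* A *block* is a pair $b=(n,i)$ with $1\le n\le N$ and $0\le i<m$. Fix $\lfloor Nm/g\rfloor$ disjoint *teams* of $g$ blocks each. Independently in each team, draw a uniformly random bijection $b\mapsto\theta_b$ onto $\{1,\dots,g\}$. Blocks outside the teams get $\theta_b=g$.

*2) Capture curves:* Let $x_{i,j}=(ig+j)/(mg)$ for $0\le j\le g$. For $b=(n,i)$, the curve of SBS $n$ equals $\frac12+i\Delta$ on $[x_{i,0},x_{i,\theta_b-1}]$. It equals $\frac12+(i+1)\Delta$ on $[x_{i,\theta_b},x_{i,g}]$ and is linear in between.

*3) Configurations:* Split the horizon into $g/2$ periods of length at most $\lceil2T/g\rceil$. In each slot of period $j$, draw a team uniformly at random. For each of its blocks $b=(n,i)$ with $\theta_b\ge j$, offer a channel labelled $b$. This channel is operated by SBS $n$ and has context $x_{i,j}$ and weight $w_b=1/(1+2i\Delta)\in[3/4,1]$.

*4) Feedback:* The reports are independent Bernoulli variables with the prescribed means. They arise from the SINR comparison of [1] if the user's normalized SINR is redrawn once per slot, with a distribution function that agrees with the curve on $[0,1]$.

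**Lemma 1.** *For every value of $\theta$, this instance satisfies Assumptions 1 and 2 and offers at most $K$ channels to each sniffer.*

*Proof.* By (3), only the Hölder bound needs checking. An interval of length $\ell\le1/m$ overlaps at most two blocks, and the slope of the curve is at most $mg\Delta$. The increase over this interval is therefore at most

$$\Delta\min\{2,mg\ell\}\le2\Delta(mg\ell)^\alpha\le L\ell^\alpha.$$

An interval of length $\ell>1/m$ overlaps at most $3m\ell$ blocks, so the increase is at most $3m\Delta\ell\le L\ell^\alpha$. □

### B. Regret Analysis

*Proof of Theorem 1.* In period $j$, an offered block $b$ has utility $\frac12+w_b\Delta\mathbf 1\{\theta_b=j\}$. Exactly one offered block has $\theta_b=j$, and we call it *good*. Utility is additive across sniffers because their channels are disjoint. Each sniffer that misses its good block thus contributes at least $3\Delta/4$ to the regret.

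Fix a policy, a sniffer $s$, a slot $t$ in period $j$, and a team of $s$. Condition on this team being drawn in slot $t$, on all hidden positions outside the team, and on which of its blocks have positions $1,\dots,j-1$. The remaining blocks form a set $\mathcal U$ of size $g-j+1\ge\max\{2,g/2\}$, and the good block is uniform on $\mathcal U$.

Let $P_b$ be the law of the interaction, up to the decision in slot $t$, when $b$ is good. This law does not depend on the other positions in $\mathcal U$, because they all exceed $j$. The law of the configurations up to slot $t$ does not depend on $b$ either. Let $P_0$ be the reference law with the same configurations, in which every block of $\mathcal U$ reports at its lower level.

The laws $P_0$ and $P_b$ differ only in the reports from $b$ during period $j$. Let $c_b$ count these reports before slot $t$. All means lie in $[0.5,0.65]$, and the Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. The chain rule gives

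$$\mathrm{KL}(P_0\|P_b)\le5\Delta^2\,\mathbb E_0c_b.$$

At most $2T/g$ slots of the period precede $t$, and each draws this team with probability $1/\lfloor Nm/g\rfloor\le2g/(Nm)$. Hence $\sum_{b\in\mathcal U}\mathbb E_0c_b\le4T/(Nm)$. Pinsker's inequality, Jensen's inequality and (3) now yield

$$\frac1{|\mathcal U|}\sum_{b\in\mathcal U}P_b(a_s^t=b)\le\frac1{|\mathcal U|}+\sqrt{\frac{5\Delta^2}{2|\mathcal U|}\cdot\frac{4T}{Nm}}\le\frac12+\sqrt{\frac{20\Delta^2T}{Nmg}}<\frac34 .$$

Averaged over $\theta$, the regret is therefore at least $ST\cdot\frac14\cdot\frac{3\Delta}4\ge ST\varepsilon/120=\mathcal R(\Gamma)/120$. Some fixed $\theta$ attains at least this average. □

The greedy algorithm of [1] is optimal when the sniffers have disjoint channels. Theorem 1 therefore also holds against the greedy Oracle.

## V. Online Sniffer Channel Assignment with Near-Optimal Regret

The policy combines two rules. The first attains the terms $J$ and $\Gamma_H$ in (2), and the second attains the other three.

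Let $G$ be the smallest power of two with $LG^{-\alpha}\le1/T$. Partition $[0,1]$ into $G$ equal *cells*, and call a union of consecutive cells a *grid interval*. Put

$$\Lambda=\ln(3SNKG^2T^3)=O\big(\alpha^{-1}\log(SNKLT)\big).$$

Both $\ln(1+KT)$ and $\ln(G+1)$ are at most $\Lambda-1$. For a distribution $q$ on assignments, $q_{s,k}$ denotes the probability that $a_s=k$. Ties are broken by fixed measurable rules.

### A. The Band Rule

Fix a pair $(s,n)$. Let $c^t(I)$ and $\bar y^t(I)$ be the number and the average of its reports before slot $t$ with context in $I$. Define

$$\mu^{+,t}(\phi)=\min\Big\{1,\ \min_{\tau,I}\big[\bar y^\tau(I)+\sqrt{\Lambda/c^\tau(I)}+L(\phi-\inf I)_+^\alpha\big]\Big\},$$

$$\mu^{-,t}(\phi)=\max\Big\{0,\ \max_{\tau,I}\big[\bar y^\tau(I)-\sqrt{\Lambda/c^\tau(I)}-L(\sup I-\phi)_+^\alpha\big]\Big\}.$$

Here $\tau\le t$, and $I$ ranges over grid intervals with $c^\tau(I)>0$. The *width* is $d^t=(\mu^{+,t}-\mu^{-,t})_+$. Both $\mu^{+,t}$ and $d^t$ are nonincreasing in $t$.

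For any configuration $M$, let $p^{+,t}_{s,k}$ and $d^t_{s,k}$ be the values of $\mu^{+,t}$ and $d^t$ for the pair $(s,n(k))$ at $\phi_{s,k}$. With $\kappa=1/(KT)$, let $q^t=q^t(M)$ maximize

$$F^t_M(q)=\mathbb E_{\boldsymbol a\sim q}u(\boldsymbol a;\boldsymbol p^{+,t})+\sum_{s,k}d^t_{s,k}\,h(q_{s,k}),\qquad h(z)=\int_0^z\ln\frac{1+\kappa}{x+\kappa}\,dx.\tag{4}$$

The band rule draws $\boldsymbol a^t$ from $q^t(M^t)$. The entropy term spreads exploration over the channels that are both promising and uncertain. The expected width

$$W^t(M)=\sum_{s,k}d^t_{s,k}\,q^t_{s,k}\le S$$

is observable, and it certifies the regret.

**Lemma 2.** *Run the band rule for all $T$ slots and let $Z=\sum_tW^t(M^t)$. With probability at least $1-1/T$, every slot satisfies*

$$\mathrm{OPT}(M^t)-\mathbb E_{\boldsymbol a\sim q^t}u(\boldsymbol a;\boldsymbol p^t)\le\Lambda W^t(M^t).$$

*Moreover, $\mathbb EZ=O(\Lambda^2)\,\mathcal R(\min\{J,\Gamma_H\})$.*

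*Proof.* The proof is given in Appendix A. □

### B. The Forecast Rule

The parameters of this rule are

$$\Gamma_0=\min\{K,N^{1/2}T^{1/4},T/N\},\qquad \varepsilon_0=(N\Gamma_0/T)^{1/3},$$

$$m_0=\lceil1/\varepsilon_0\rceil\le T,\qquad V=\min\{K,Nm_0\},\qquad \eta=\sqrt{Nm_0/(VT)}.$$

*1) Forecasting:* Let $\mathcal F$ be the set of nondecreasing functions that are constant on cells and take values in $\{0,1/m_0,\dots,1\}$. Each is determined by $m_0$ superlevel sets, so $|\mathcal F|\le(G+1)^{m_0}$. Let

$$\psi(z)=\operatorname{sign}(z)\,(|z|-1/m_0)_+ .$$

This function ignores errors below the discretization level.

Each pair $(s,n)$ keeps weights $(\omega_f)_{f\in\mathcal F}$, initially one. Its forecast $\hat p$ at context $\phi$ is the smallest solution in $[0,1]$ of

$$\sum_f\omega_f\,\psi(f(\phi)-\hat p)=0.\tag{5}$$

A solution exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. After a report $y$ at context $\phi$, the pair updates

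$$\omega_f\leftarrow\omega_f\big(1+\tfrac12\psi(f(\phi)-\hat p)(y-\hat p)\big).\tag{6}$$

*2) Assignment:* Partition $[0,1]$ into $m_0$ equal intervals. For each sniffer, group together the channels that have the same SBS and whose forecasts lie in the same interval. There are at most $V$ groups. Order each group by context, breaking ties by index, and write $k'\succeq k$ if $k'$ is in the group of $k$ and does not precede it. Let $Q_{s,k}=\sum_{k'\succeq k}q_{s,k'}$.

The forecast rule samples from a distribution $q$ such that every assignment $\boldsymbol a^*$ satisfies

$$u(\boldsymbol a^*;\hat{\boldsymbol p})-\mathbb E_{\boldsymbol a\sim q}u(\boldsymbol a;\hat{\boldsymbol p})+\sum_{s:a_s^*\ne null}\frac{\eta}{Q_{s,a_s^*}+1/T}\le S\eta V\ln(1+T).\tag{7}$$

Monotonicity enters through $Q_{s,k}$. If channel $k$ is substantially underestimated, then so is every $k'\succeq k$, and sampling any of them exposes the error.

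**Lemma 3.** *A distribution satisfying (7) always exists. Started after any history and run for at most $T$ slots, the forecast rule has conditional expected regret at most $(5+6\Lambda)\mathcal R(\Gamma_0)$.*

*Proof.* The proof is given in Appendix B. □

### C. Combined Policy and Regret Analysis

**Algorithm 1** Band-then-Forecast Assignment

1. **Input:** $S,N,K,T,L,\alpha$. Set $B=\mathcal R(\Gamma_0)$.
2. In slot $t$, use the band rule as long as $\sum_{\tau<t}W^\tau(M^\tau)\le B$.
3. Once this sum exceeds $B$, initialize the forecast rule and use it in all remaining slots.

**Theorem 2** (Regret Upper Bound)**.** *Under Assumptions 1 and 2, Algorithm 1 has regret $R(T)\le C\Lambda^3\,\mathcal R(\Gamma)$, where $C$ is an absolute constant.*

*Proof.* Couple Algorithm 1 with a run of the band rule that never stops, and let $Z$ be as in Lemma 2. The widths accumulated in Step 2 total at most $\min\{Z,B+S\}\le2\min\{Z,B\}$. Step 2 therefore contributes at most $2\Lambda\min\{\mathbb EZ,B\}+S$ to the regret.

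Step 3 is reached only if $Z>B$. By Lemma 3 and Markov's inequality, it contributes at most

$$(5+6\Lambda)B\Pr(Z>B)\le(5+6\Lambda)\min\{B,\mathbb EZ\}.$$

The claim follows from Lemma 2, since $\Gamma=\min\{\Gamma_0,J,\Gamma_H\}$ and $S\le\mathcal R(\Gamma)$. □

**Corollary 1.** *Fix $S,N,L,\alpha$, and let $K$ be at most polynomial in $T$.*

*(a) If $J$ or $K$ is bounded, then $R^*(T)=\tilde\Theta(T^{2/3})$.*

*(b) If $J,K\ge T^{1/4}$, then $R^*(T)=\tilde\Theta(T^{3/4})$ for $\alpha\le\frac12$, and $R^*(T)=\tilde\Theta(T^{\frac{\alpha+1}{2\alpha+1}})$ for $\alpha\ge\frac12$.*

*Proof.* Apply Theorems 1 and 2. The term $\Gamma_H$ has order $T^{\frac{1-\alpha}{2\alpha+1}}$, and this exponent is at least $1/4$ exactly when $\alpha\le1/2$. □

The rate $T^{3/4}$ also occurs for steep Lipschitz curves, since $\Gamma_H=L$ when $\alpha=1$. When $J$ is the smallest term in (2), the rate is $J\cdot SN^{1/3}(T/J)^{2/3}$. This equals the cost of learning from scratch in each of $J$ equal periods, although the curves never change.

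## VI. Conclusion

We determined, up to logarithmic factors, the minimax regret of SCA with nondecreasing Hölder capture curves. Changes in the available spectrum alone can raise its exponent from $2/3$ to $3/4$, and no further. The matching policy optimizes over distributions on assignments, so its guarantee is statistical. We leave open the exact logarithmic factors, and the rate when the operator announces all configurations in advance.

## Appendix A: Proof of Lemma 2

*1) Concentration:* Let $\nu^\tau_{s,n}(I)$ be the probability that sniffer $s$ picks, in slot $\tau$, a channel of SBS $n$ with context in $I$, given the history before $M^\tau$ is drawn. Let $\mathcal E$ be the event that the following hold for every pair $(s,n)$ and every grid interval $I$.

(i) Whenever $c^t(I)>0$, the average $\bar y^t(I)$ is within $\sqrt{\Lambda/c^t(I)}$ of the average of the corresponding means.

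(ii) In every window of consecutive slots, the number of reports in $I$ is at least $\frac12\sum_\tau\nu^\tau_{s,n}(I)-\Lambda$, where the sum is over the window.

For a fixed pair, interval and count, (i) fails with probability at most $2e^{-2\Lambda}$ by the Azuma–Hoeffding inequality. An indicator $Y$ with conditional mean $\nu$ satisfies $\mathbb Ee^{\nu/2-Y}\le1$. By Markov's inequality for the resulting supermartingale, (ii) fails for a fixed pair, interval and window with probability at most $e^{-\Lambda}$. Hence

$$\Pr(\mathcal E^c)\le3SNG^2T^2e^{-\Lambda}\le1/T.$$

Assumption 1 gives $\mu(\phi)\le\mu(\phi')+L(\phi-\phi')_+^\alpha$ for all $\phi,\phi'$. On $\mathcal E$ we thus have $\mu^{-,t}\le\mu\le\mu^{+,t}$.

Define $X^t(M)=F^t_M(q^t)-\mathrm{OPT}(M)$. Note that $0\le h(z)\le(\Lambda-1)z$ on $[0,1]$. On $\mathcal E$, optimism gives $X^t(M)\ge0$, and (1) gives

$$X^t(M)+\big[\mathrm{OPT}(M)-\mathbb E_{\boldsymbol a\sim q^t}u(\boldsymbol a;\boldsymbol p)\big]\le\Lambda W^t(M)\tag{8}$$

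for every $M$. Both terms on the left are nonnegative, which proves the first claim.

*2) The bound in $\Gamma_H$:* Let $\beta$ be the largest power of two not exceeding $(L^2T/N)^{1/(2\alpha+1)}$. Then $1\le\beta\le G$, so the $\beta$ equal bins of $[0,1]$ are grid intervals. In a bin with $c\ge1$ reports, the width is at most $2\sqrt{\Lambda/c}+2L\beta^{-\alpha}$.

Each sniffer has $N\beta$ bins and makes at most $\min\{N\beta,T\}\le\sqrt{N\beta T}$ first visits. Since $\mathbb EZ$ is the expected total width of the chosen channels, the Cauchy–Schwarz inequality gives

$$\mathbb EZ\le S\big(5\sqrt{\Lambda N\beta T}+2LT\beta^{-\alpha}\big)\le9\sqrt\Lambda\,\mathcal R(\Gamma_H).$$

*3) Stability:* We claim that, for every $M$ and all $\tau\le t$,

$$W^t(M)\le X^\tau(M)-X^t(M)+2\sum_{s,k}d^t_{s,k}q^\tau_{s,k}+S/T.\tag{9}$$

With $x=z+\kappa$ and $x'=z'+\kappa$, the Bregman divergence of $-h$ is

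$$D(z',z)=x'\ln(x'/x)-x'+x\ge0.$$

The inequality $\ln v\ge1-1/v$ at $v=x'/(ex)$ gives $D(z',z)\ge x'-(e-1)x\ge z'-2z-\kappa$.

We have $F^t_M\le F^\tau_M$ pointwise, so $X^t(M)$ is nonincreasing in $t$. Combining this pointwise bound with the first-order optimality of $q^\tau$ and with $d^\tau\ge d^t$, we get

$$X^\tau(M)-X^t(M)\ge F^\tau_M(q^\tau)-F^\tau_M(q^t)\ge\sum_{s,k}d^\tau_{s,k}D(q^t_{s,k},q^\tau_{s,k})\ge\sum_{s,k}d^t_{s,k}\big(q^t_{s,k}-2q^\tau_{s,k}-\kappa\big).$$

There are at most $SK$ terms, so (9) follows.

*4) Current widths under past decisions:* Suppose slots $t-r,\dots,t$ lie in one period with distribution $\mathcal D$. Let $\rho=(N\Lambda/r)^{1/3}$. We claim that, on $\mathcal E$,

$$\frac1r\sum_{\tau=t-r}^{t-1}\mathbb E_{M\sim\mathcal D}\sum_{s,k}d^t_{s,k}q^\tau_{s,k}\le50S\rho.\tag{10}$$

Here $M$ is a fresh configuration and the history is held fixed. The left side equals $\frac1r\sum_{s,n}\int d^t\,d\nu_{s,n}$, where $\nu_{s,n}=\sum_{\tau=t-r}^{t-1}\nu^\tau_{s,n}$.

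The claim is trivial if $\rho>1$. Otherwise set $\lambda=4\Lambda/\rho^2\ge4\Lambda$, so that $N\lambda=4r\rho$. Fix $(s,n)$ and measure mass by $\nu_{s,n}$. By (ii), a grid interval $I$ of mass at least $\lambda$ has at least $\lambda/4$ reports, so $\sqrt{\Lambda/c^t(I)}\le\rho$.

Call a cell *heavy* if its mass is at least $\lambda$, and *light* otherwise. On a heavy cell, $d^t\le2\rho+2/T$.

Scan the cells from left to right, closing an interval as soon as its mass reaches $\lambda$. This produces intervals $I_1,\dots,I_v$ and a remainder of mass below $\lambda$. The light cells of each $I_i$ have total mass below $2\lambda$. For $1<i<v$ and $\phi\in I_i$, the two neighbouring intervals give

$$d^t(\phi)\le\mu(\sup I_{i+1})-\mu(\inf I_{i-1})+4\rho.$$

By monotonicity, these differences of $\mu$ sum to at most $3$. The light cells of $I_1$, $I_v$ and the remainder have total mass below $5\lambda$. Therefore

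$$\int d^t\,d\nu_{s,n}\le11\lambda+(4\rho+2/T)\,\nu_{s,n}([0,1]).$$

Since $\sum_n\nu_{s,n}([0,1])\le r$ and $1/T\le\rho$, the sum over $n$ is at most $50r\rho$. This proves (10).

*5) The bound in $J$:* Work on $\mathcal E$ within one period, and let $\bar W^t,\bar X^t$ be the averages of $W^t(M),X^t(M)$ over $M\sim\mathcal D$. Average (9) over $M$ and over $\tau=t-r,\dots,t-1$. By (10) and the monotonicity of $\bar X^t$,

$$\bar W^t\le\bar X^{t-r}-\bar X^t+\xi,\qquad \xi=101S(N\Lambda/r)^{1/3}.\tag{11}$$

By (8), $0\le\bar X^t\le\Lambda\bar W^t\le\Lambda S$. Substituting $\bar W^t\ge\bar X^t/\Lambda$ into (11) gives the contraction

$$\bar X^t-\Lambda\xi\le\frac{\bar X^{t-r}-\Lambda\xi}{1+1/\Lambda}.$$

Let $H=\lceil\Lambda^2\rceil$, so that $(1+1/\Lambda)^H\ge2^\Lambda\ge T$. Suppose slot $t$ has $i\ge H+1$ predecessors in its period, and take $r=\lfloor i/(H+1)\rfloor$. Applying the contraction $H$ times gives $\bar X^{t-r}\le\Lambda\xi+\Lambda S/T$. Then (11) yields

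$$\bar W^t=O\big(\Lambda^2S\,(N/(i+1))^{1/3}\big).$$

For $i\le H$, the same bound follows from $\bar W^t\le S$.

Finally, $\mathbb EW^t(M^t)=\mathbb E\bar W^t$ by Assumption 2, and $\mathcal E^c$ contributes at most $S$ to $\sum_t\mathbb E\bar W^t$. The period lengths $T_j$ satisfy $\sum_jT_j^{2/3}\le J^{1/3}T^{2/3}$. Summing over the slots gives $\mathbb EZ=O(\Lambda^2)\mathcal R(J)$. □

## Appendix B: Proof of Lemma 3

*1) Existence:* The left side of (7) is continuous and convex in $q$. Extend it linearly to distributions $q^*$ over $\boldsymbol a^*$. By the minimax theorem, it suffices to find a suitable $q$ for each $q^*$.

Take $q=q^*$. The utility terms cancel. Summing from the top of a group downwards gives

$$\sum_{k\in\text{group}}\frac{q_{s,k}}{Q_{s,k}+1/T}\le\int_0^1\frac{dx}{x+1/T}=\ln(1+T).$$

There are at most $SV$ groups in total, so (7) is feasible.

*2) Forecast error:* For each pair $(s,n)$, define $f^*\in\mathcal F$ on each cell by rounding the value of $\mu_{s,n}$ at the left endpoint up to a multiple of $1/m_0$. The curve varies by at most $1/T\le1/m_0$ on a cell, so $|f^*-\mu_{s,n}|\le1/m_0$.

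Put $z_{s,k}=\psi(f^*(\phi_{s,k})-\hat p_{s,k})$, using the function $f^*$ of the pair $(s,n(k))$. The definition of $\psi$ gives

$$z_{s,k}(p_{s,k}-\hat p_{s,k})\ge z_{s,k}^2,\qquad |p_{s,k}-\hat p_{s,k}|\le|z_{s,k}|+2/m_0.\tag{12}$$

By (5), the update (6) preserves $\sum_f\omega_f$. All weights stay positive, so $\ln\omega_{f^*}\le\ln|\mathcal F|$ at all times.

For $|x|\le\frac12$ we have $\ln(1+x)\ge x-x^2$. By (12), a report on channel $k$ therefore raises $\ln\omega_{f^*}$ by at least $\frac12z_{s,k}^2-\frac14z_{s,k}^2$ in conditional expectation. Let $\sigma_s^t=\sum_kq_{s,k}z_{s,k}^2$, evaluated in slot $t$. Summing over the $N$ curves of sniffer $s$ gives

$$\mathbb E\sum_t\sigma^t_s\le4Nm_0\ln(G+1).\tag{13}$$

*3) Regret in one slot:* Let $\boldsymbol a^*$ be optimal. For a sniffer with $k=a_s^*\ne null$, put $e_s=(p_{s,k}-\hat p_{s,k}-3/m_0)_+$. If $e_s>0$ and $k'\succeq k$, then

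$$f^*(\phi_{s,k'})-\hat p_{s,k'}\ge f^*(\phi_{s,k})-\hat p_{s,k}-1/m_0\ge e_s+1/m_0.$$

Thus $z_{s,k'}\ge e_s$, and so $\sigma^t_s\ge Q_{s,k}e_s^2$. By the arithmetic–geometric mean inequality and $e_s\le1$,

$$e_s\le\frac{\eta}{Q_{s,k}+1/T}+\frac{\sigma^t_s+1/T}{4\eta}.$$

By (1), we have $u(\boldsymbol a^*;\boldsymbol p)-u(\boldsymbol a^*;\hat{\boldsymbol p})\le\sum_{s:a^*_s\ne null}(e_s+3/m_0)$. By (1), (12) and $|z|\le\eta+z^2/(4\eta)$, we also have

$$\mathbb E_{\boldsymbol a\sim q}\big[u(\boldsymbol a;\hat{\boldsymbol p})-u(\boldsymbol a;\boldsymbol p)\big]\le\sum_s\Big(\frac2{m_0}+\eta+\frac{\sigma^t_s}{4\eta}\Big).$$

Adding these bounds to (7), the regret of the slot is at most

$$\frac{5S}{m_0}+S\eta V\Lambda+\sum_s\frac{2\sigma^t_s+1/T}{4\eta}.$$

*4) Total regret:* By (13), the sum over at most $T$ slots has expectation at most

$$\frac{5ST}{m_0}+ST\eta V\Lambda+\frac{2SNm_0\Lambda}{\eta}=\frac{5ST}{m_0}+3\Lambda S\sqrt{Nm_0VT}.$$

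If $\Gamma_0=T/N$, the lemma follows from the trivial bound $ST$. Otherwise $V\le2\Gamma_0$. This is clear when $\Gamma_0=K$, and when $\Gamma_0=N^{1/2}T^{1/4}$ it follows from $Nm_0\le2N/\varepsilon_0=2\Gamma_0$. Hence $Nm_0V\le4N\Gamma_0/\varepsilon_0=4T\varepsilon_0^2$, and the regret is at most $(5+6\Lambda)ST\varepsilon_0=(5+6\Lambda)\mathcal R(\Gamma_0)$. □
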